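# Exact Hölder Exponents for Excess Probabilities in Stochastic Programs with Mixed-Integer Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study excess probabilities in two-stage stochastic programs with random right-hand side, rational recourse matrices, complete mixed-integer recourse, and a dual feasible second stage. For $s$ second-stage rows and bounded moments of order $a$, Schultz and Tiedemann proved Hölder continuity with exponent $a/(a+s)$ in a polyhedral discrepancy. We determine the exponent of each individual program. On every bounded first-stage set it is $a/(a+d)$, for an integer $d\le s$ that measures the growth of the number of corners of level sets. If $d\ge1$, this rate is exact up to constant factors. If $d=0$, a Lipschitz estimate holds without moment conditions. The same classification holds on the whole first-stage space if the first-stage cost is nonzero. Apart from countably many exceptional levels, the lower bounds persist for the discrepancy over all convex sets. For almost all second-stage costs, $d\le s-1$, and $d$ can be read off the dual feasible bases.

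**Key Words.** Stochastic programming, mixed-integer recourse, excess probability, quantitative stability, discrepancy.

**AMS subject classifications.** 90C15, 90C11, 90C31.

## 1 Introduction

The distribution in a stochastic program is usually an estimate or an approximation, so one needs to know how errors in it affect the objective. For excess probabilities under mixed-integer recourse, this means comparing two measures on a level set of a mixed-integer value function. Such a set may consist of infinitely many polyhedra.

Schultz and Tiedemann [14] truncated the level set to a ball of radius $R$ and split it into $O(R^s)$ cells. Under a moment bound of order $a$, this gives the Hölder exponent $a/(a+s)$. We replace cells by *corners*, which are the points that must appear in every signed decomposition of the set into polyhedra. Their number grows exactly like an integer power $R^d$, and it controls the stability estimate from above and from below.

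For rational recourse matrices, complete recourse and dual feasibility, we thereby obtain the exact exponent $a/(a+d)$ for each program and each bounded first-stage set. A second integer $d_\infty\le\operatorname{rank}W$, where $W$ is the matrix of the integer variables, gives an estimate on the whole first-stage space. It is exact when the first-stage cost is nonzero. Unlike [14], we allow irrational costs and impose the moment bound on only one of the two measures.

Section 2 fixes the model and reviews earlier work. Section 3 develops the theory of corners and counts them. Section 4 contains the main results, Propositions 4.2 and 4.3. In Section 5 we express the exponents in terms of the linear programming relaxation and give examples.

## 2 Excess Probabilities and Discrepancies

Let $W,W'$ be rational matrices with $s$ rows, and let $q,q'$ be real cost vectors. Put $A=(W,W')$ and $p=(q,q')$, and let $I$ and $J$ index the columns of $W$ and $W'$. For $F\subseteq I\cup J$, we identify $\mathbb R^F$ with the vectors vanishing outside $F$. The second-stage value function is
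$$\Phi(t):=\min\{p^Tz:\ Az=t,\ z\ge0,\ z_I\in\mathbb Z^I\}.$$
Throughout the paper we assume complete recourse and dual feasibility:
$$W\mathbb Z_+^I+W'\mathbb R_+^J=\mathbb R^s,\qquad \{u:A^Tu\le p\}\ne\emptyset. \tag{1}$$

Fix a first-stage cost $c\in\mathbb R^m$, a technology matrix $T$, and a threshold $\varphi_o$. Write $S_\eta:=\{t:\Phi(t)\le\eta\}$ and $\eta(x):=\varphi_o-c^Tx$. For a Borel probability measure $\mu$ on $\mathbb R^s$, the excess probability is
$$Q(x,\mu):=\mu(\{h:c^Tx+\Phi(h-Tx)>\varphi_o\})=1-\mu(Tx+S_{\eta(x)}).$$

By (1), the cone $W'\mathbb R_+^J$ has full dimension. Let $\tilde u_l$ be its outer facet normals, and let $u_k$ be the vertices of $\{u:W'^Tu\le q'\}$. Linear programming duality gives
$$\mathcal C:=\{(W'y',\tau):y'\ge0,\ q'^Ty'\le\tau\}=\{(t,\tau):u_k^Tt\le\tau,\ \tilde u_l^Tt\le0\ \ \forall k,l\}. \tag{2}$$
Let $N_o$ consist of the nonzero vectors among $\pm u_k,\pm\tilde u_l$, scaled to unit length. For a finite set $N$ of nonzero vectors put
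$$\alpha_N(\mu,\nu):=\sup\{|\mu(P)-\nu(P)|:\ P\text{ an intersection of closed halfspaces with outer normals in }N\}.$$
We abbreviate $\alpha_o:=\alpha_{N_o}$, and write $\alpha_{\rm conv}$ for the supremum over all convex Borel sets. For $a,C>0$, let $\Delta_{a,C}$ be the set of probability measures with $\int\|h\|^a\mu(dh)\le C$.

Proposition 3.12 of [14] states that, for rational $q,q'$,
$$|Q(x,\mu)-Q(x,\nu)|\le L_o\,\alpha_o(\mu,\nu)^{a/(a+s)} \tag{3}$$
for all $x\in\mathbb R^m$ and all $\mu,\nu\in\Delta_{a,C}$ with $\alpha_o(\mu,\nu)\neq0$. Proposition 3.16(iv) there transfers (3) to optimal values.

Excess probabilities with continuous recourse are treated in [10]. Quantitative stability of expectation models with mixed-integer recourse is studied in [13, 9], for fully random data in [12], and with problem-dependent transport costs in [8]. We know of no published improvement of (3) for excess probabilities, and of no matching lower bounds.

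The constants implicit in $O(\cdot)$ and $\gtrsim$ may depend on the data, on $a$ and $C$, and on the sets of normals in use. They never depend on the radius $R\ge1$ or on the measures.

## 3 Structure of Level Sets

From now on, a *polyhedron* is an intersection of finitely many open or closed halfspaces. It is a *cylinder* if it has a description whose normals do not span $\mathbb R^s$. A *combination* of sets means a finite linear combination of their indicator functions.

Let $N=-N$ be finite and span $\mathbb R^s$. An *$N$-polyhedron* is a polyhedron with normals in $N$. An *$N$-function* is an integer combination of $N$-polyhedra. A set is *locally an $N$-set* if its indicator agrees with an $N$-function on every ball. Each $N$-polyhedron $P$ is an increasing union of closed ones, so $|\mu(P)-\nu(P)|\le\alpha_N(\mu,\nu)$.

The *germ* of such a function $f$ at $v$ is $f^v(t):=\lim_{\delta\downarrow0}f(v+\delta t)$. We call $v$ a *corner* of $f$ if $f^v$ is not a combination of cylinders. The corner is *solid* if $f^v$ is not even equal to such a combination almost everywhere. These notions do not depend on $N$. Corners of a set are those of its indicator.

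Solid corners are the algebraic vertices of Akopyan, Bárány and Robins [1]. We also need the pointwise notion, because our measures may charge hyperplanes.

Three facts are immediate. A corner of a combination is a corner of one of its terms. A point whose germ is invariant along a line is not a corner. A set described by $k$ halfspaces therefore has at most $\binom ks$ corners.

Put $\nabla_ef(t):=f(t)-f(t-e)$ for $e\ne0$. Consider the functions that vanish outside the sum of a bounded set and a fixed pointed closed convex cone. The operator $\nabla_e$ preserves this class. It is injective on it, because such a sum contains no two-sided arithmetic progression. Every combination of cylinders is annihilated by a product of operators $\nabla_e$. Hence:

> (∗) A combination of cylinders that vanishes outside the sum of a bounded set and a pointed closed convex cone is zero.

In particular, every vertex of a closed polyhedron is a corner.

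Let $\mathcal E$ contain one nonzero vector from each line orthogonal to $s-1$ independent members of $N$. Choose $\xi$ orthogonal to none of these lines, and orient $\mathcal E$ so that $\xi^Te>0$ for $e\in\mathcal E$. A *forward cone* is an $N$-polyhedron given by $s$ homogeneous inequalities with independent normals, whose closure is generated by members of $\mathcal E$.

The next lemma is a pointwise variant of [1, Theorem 2] with prescribed normals. It uses the reduction of Varchenko and Gelfand [15] and the cone flipping of Lawrence [6].

**Lemma 3.1** *Every $N$-function has a finite representation*
$$f=\sum_v g_v(\cdot-v)+\ell, \tag{4}$$
*where each $g_v$ is a combination of forward cones, and $\ell$ is a combination of cylinders, each invariant along some $e\in\mathcal E$. Moreover:*

(i) *$f^v-g_v$ is a combination of cylinders, and $g_v\ne0$ exactly when $v$ is a corner;*

(ii) *$\ell=0$ if $f$ has bounded support;*

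(iii) *if $f$ is an indicator, then $f^v$ and $g_v$ belong to finite lists depending only on $N$ and $\xi$.*

**Proof:** Consider a product $\chi_1\cdots\chi_k$ of indicators of halfspaces with outer normals $n_i\in N$. Replacing a factor $\chi_i$ by $1-\chi_i$ changes the product only by a sign and a shorter product.

If the normals are dependent, such replacements give a relation $\sum_{i\in M}\lambda_in_i=0$ with $M\neq\emptyset$ and all $\lambda_i>0$. If $t$ belonged to all halfspaces indexed by $M$ and $t'$ to none, then $n_i^T(t'-t)>0$ for all $i\in M$, contradicting this relation. So $\prod_M\chi_i=0$ or $\prod_M(1-\chi_i)=0$. In either case the product reduces to shorter ones.

We are left with products having independent normals. Those with fewer than $s$ factors are cylinders of the required kind. Those with $s$ factors become translated forward cones after replacements. This proves (4).

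Away from its apex, the germ of a translated forward cone is a cylinder or zero. Thus $f^v-g_v$ is a combination of cylinders. All forward cones lie in the pointed cone generated by $\mathcal E$. So (∗) gives (i) and (ii), and shows that $f^v$ determines $g_v$. Finally, $f^v$ is constant on each cell of the central arrangement with normals $N$, which gives (iii). □

Put $D_\delta:=\prod_{e\in\mathcal E}\nabla_{\delta e}$ and $\rho:=\sum_{e\in\mathcal E}\|e\|$.

**Lemma 3.2** *Let $S$ be locally an $N$-set. If $D_\delta1_S(t)\ne0$, then $S$ has a corner within distance $\rho\delta$ of $t$. Conversely, if $v$ is a corner and $\delta>0$ is small enough, then $D_\delta1_S(t)\ne0$ for some $t$ within distance $\rho\delta$ of $v$.*

**Proof:** The statements are local, so we may use (4). We have $D_\delta\ell=0$. The $s$ differences along the edges of a forward cone turn it into a half-open parallelepiped. Hence $D_\delta g_v$ is supported in the ball of radius $\rho\delta$ about the origin. By injectivity, $D_\delta g_v\ne0$ if $g_v\ne0$. For small $\delta$, the contributions of different corners have disjoint supports. □

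Corners also give rise to measures of small discrepancy. For convex test sets we use flag functionals of Hadwiger type, cf. [5], which iterate the signed sections of [1].

**Lemma 3.3** *Let $S$ be locally an $N$-set, and let $V$ be a set of $n$ of its corners. There is a finitely supported signed measure $\sigma$, carried by points within distance $1$ of $V$, such that*
$$\sigma(S)\ge n,\qquad|\sigma|(\mathbb R^s)=O(n),\qquad|\sigma(P)|=O(1)\ \text{ for all $N$-polyhedra }P.$$
*If the corners in $V$ are solid, the last bound can be achieved for all convex sets $P$. The constants depend only on $N$.*

**Proof:** Take $\delta$ so small that $2\rho\delta\le1$, the points of $V$ are more than $4\rho\delta$ apart, and Lemma 3.2 supplies a point $t_v$ for each $v\in V$. Define
$$\int f\,d\sigma:=\sum_{v\in V}\pm D_\delta f(t_v),$$
with signs making each term a positive integer for $f=1_S$. For $f=1_P$, the term of $v$ vanishes unless $P$ has a corner within distance $2\rho\delta$ of $v$. Hence $|\sigma(P)|\le2^{|\mathcal E|}\binom{|N|}s$. This proves the first assertion.

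For the second, put $\partial_bf(t):=\lim_{\epsilon\downarrow0}[f(t+\epsilon b)-f(t-\epsilon b)]$. One-sided limits of this kind take indicators of convex sets to indicators of convex sets. So, for a basis $b_1,\dots,b_s$, the operator $H:=\partial_{b_1}\cdots\partial_{b_s}$ is defined on combinations of convex sets.

*Step 1: For convex $K$, the function $H1_K$ depends only on $\operatorname{int}K$, and $\sum_v|H1_K(v)|\le2^s$.*

This is clear for $s=1$. For the induction step, use the $b_i$ as coordinate vectors and put
$$K_\zeta^\pm:=\{v':(v',\zeta\pm\epsilon)\in K\text{ for all small }\epsilon>0\}.$$
These sets are convex. With $H'$ the operator in dimension $s-1$,
$$H1_K(v',\zeta)=H'1_{K_\zeta^+}(v')-H'1_{K_\zeta^-}(v').$$
By taking a simplex around $v'$, one sees that $v'\in\operatorname{int}K_\zeta^+$ if and only if $K$ contains a set $U\times(\zeta,\zeta+\epsilon)$, with $U$ an open neighborhood of $v'$. This condition involves only $\operatorname{int}K$. The analogous statement holds for $K^-_\zeta$.

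The last coordinates of the points of $\operatorname{int}K$ form an open interval. For $\zeta$ in this interval, convexity makes both conditions equivalent to $(v',\zeta)\in\operatorname{int}K$, so the two terms cancel. For other $\zeta$, the set $K^+_\zeta$ can have interior points only at the left endpoint, and $K_\zeta^-$ only at the right endpoint. The induction hypothesis now gives the claim.

In particular, $H$ annihilates cylinders, since the result is finitely supported and invariant along a line.

*Step 2: At a solid corner $v$, some basis gives $H1_S(v)\ne0$.*

By Lemma 3.1(i), $H1_S(v)=Hg_v(0)$, and $g_v$ is not zero almost everywhere. By Step 1 we may discard lower-dimensional cells. It therefore suffices to treat a function $g=\sum_i\lambda_i1_{C_i}\neq0$, where $\lambda_i\ne0$ and the $C_i$ are disjoint nonempty open polyhedral cones whose closures generate a pointed cone $G$.

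The case $s=1$ is clear. In general, let $b_1$ generate an extreme ray of $G$. It lies in the closure of some $C_i$. The germ of $g$ at $b_1$ thus induces a nonzero function of the same kind on $\mathbb R^s/\mathbb Rb_1$. By induction there are $b_2,\dots,b_s$ such that $\partial_{b_2}\cdots\partial_{b_s}g$ is nonzero at $b_1$. This function vanishes at $-b_1\notin G$ and is invariant under positive scaling. Hence $Hg(0)\ne0$.

*Step 3: Construction of $\sigma$.*

Choose a basis $b^v$ as in Step 2 for each $v\in V$, depending only on the germ. Then only $O(1)$ bases occur. For $\epsilon\in(0,\infty)^s$ define
$$\int f\,d\sigma_\epsilon:=\sum_{v\in V}\pm\sum_{\theta\in\{-1,1\}^s}\theta_1\cdots\theta_s\,f\Big(v+\sum_i\theta_i\epsilon_ib_i^v\Big).$$
Let first $\epsilon_s\downarrow0$, then $\epsilon_{s-1}\downarrow0$, and so on. With suitable signs, $\sigma_\epsilon(S)$ has an iterated limit of at least $n$. By Step 1, for every convex $K$ the iterated limit of $\sigma_\epsilon(K)$ has modulus at most some $c_1=O(1)$.

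Call $\epsilon$ *good* if $\sigma_\epsilon(S)\ge n$ and the support condition of the lemma holds. Since $\sigma_\epsilon(S)$ is an integer, $\epsilon$ is eventually good in the iterated limit.

The family $\mathcal K$ of all convex sets is closed in $\{0,1\}^{\mathbb R^s}$, hence compact. Each function $K\mapsto\sigma_\epsilon(K)$ is continuous on $\mathcal K$. Suppose that no convex combination of good $\sigma_\epsilon$ has supremum norm below $c_1+1$. Separation in $C(\mathcal K)$ gives a signed Radon measure $\lambda$ of norm one with
$$\int\sigma_\epsilon(K)\,\lambda(dK)\ge c_1+1\qquad\text{for all good }\epsilon.$$
Taking the $s$ limits along sequences, dominated convergence yields $c_1\ge c_1+1$, a contradiction. So some convex combination has all the required properties. □

We now turn to $\Phi$. A *dual feasible basis* is a set $B$ of $s$ indices such that $A_B$ is nonsingular and $u_B:=A_B^{-T}p_B$ satisfies $A^Tu_B\le p$. The letter $B$ always denotes such a basis. By (1), the cones $A\mathbb R_+^B$ cover $\mathbb R^s$.

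The following lemma is classical proximity [2, 3], together with the periodicity going back to Gomory [4]; see [11] for its use in recourse models. We include the short proof.

**Lemma 3.4** *There is an integer $\kappa\ge1$ such that, for every $B$ and $w\in\mathbb R_+^B$, the program defining $\Phi(Aw)$ has an optimal solution $z$ with $\|z-w\|_\infty\le\kappa$. If also $w'\in\mathbb R_+^B$, $w'_I$ is integral, and $w_j\ge\kappa$ whenever $w_j'>0$, then*
$$\Phi(A(w+w'))=\Phi(Aw)+p^Tw'. \tag{5}$$

**Proof:** Let $z$ be feasible. Write $z-w=\sum\lambda_ig_i$ with $\lambda_i\geq0$ and at most $|I|+|J|$ primitive integer circuits $g_i$ of $A$, each sign-compatible with $z-w$. Put $g:=\sum\lfloor\lambda_i\rfloor g_i$. Then $w+g\ge0$ and $z-g\ge0$. As $w$ is optimal for the linear relaxation, $p^Tg\ge0$. So $z-g$ is feasible, costs no more than $z$, and lies within a fixed distance of $w$. Compactness gives the first claim.

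In (5), "$\le$" follows by adding $w'$ to an optimal solution. Conversely, an optimal solution within distance $\kappa$ of $w+w'$ is at least $w'$, so $w'$ can be subtracted. □

The epigraph of $\Phi$ is
$$E=\bigcup_{y\in\mathbb Z_+^I}\big((Wy,q^Ty)+\mathcal C\big). \tag{6}$$
By Lemma 3.4, $\Phi$ is locally bounded, and finitely many $y$ suffice in (6) over any bounded set of arguments $t$. In particular, $E$ is closed.

Fix $(\gamma,\gamma_o)\in\operatorname{int}\mathcal C$ such that no vector $A_B^{-1}\gamma$ has a zero component. The half-open cones
$$K_B:=\{t:t+\delta\gamma\in A\mathbb R_+^B\text{ for all small }\delta>0\}$$
still cover $\mathbb R^s$. From now on, $N$ contains $N_o$ and the rows of all $\pm A_B^{-1}$. Then $S_{B,\eta}:=S_\eta\cap K_B$ is locally an $N$-set. Put
$$n(\eta,R):=\sum_B\#\{v:\ v\text{ is a corner of }S_{B,\eta},\ \|v\|\le R\}.$$

For $F\subseteq B$ define
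$$U_{B,F}:=\{Aw:\ w\in\mathbb R^B,\ \ \kappa<w_j<\kappa+2\ (j\in F),\ \ -1<w_j<\kappa+1\ (j\in B\setminus F)\},$$
$$\Theta_{B,F}:=\{\tau:\ S_{B,\tau}\text{ has a corner in }U_{B,F}\},$$
$$r(F):=\dim\{w\in\mathbb R_+^F:p^Tw=0\},\qquad r_\infty(F):=\dim\{w\in\mathbb R^F:p^Tw=0\}.$$
The integers that govern stability are
$$d(\eta):=\max\{r(F):\ \eta\in\Theta_{B,F}+p^T\mathbb Z_+^F\},\qquad d_\infty:=\max\{r_\infty(F):\ \Theta_{B,F}\ne\emptyset\}. \tag{7}$$
Both maxima range over the pairs $F\subseteq B$, and $\max\emptyset:=0$. Clearly $d(\eta)\le d_\infty\le s$.

Call $F$ *mixed* if $p_F$ has a positive and a negative entry. In that case $r(F)=r_\infty(F)=|F|-1$. Otherwise $r(F)$ is the number of zero entries of $p_F$. Call a set $\Theta\subseteq\mathbb R$ *right-open* if it contains an interval $[\tau,\tau+\delta)$, $\delta>0$, with each of its points $\tau$.

**Lemma 3.5** *Let $F\ne\emptyset$, and let $\Theta$ be nonempty, bounded and right-open. Put*
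$$Z(\eta,R):=\#\{z\in\mathbb Z_+^F:\ \|z\|\le R,\ \eta-p^Tz\in\Theta\}.$$

(i) *$Z(\eta,R)=O(R^{r_\infty(F)})$ uniformly in $\eta$, and $Z(\eta,R)=O(R^{r(F)})$ uniformly for bounded $\eta$.*

(ii) *For fixed $\eta\in\Theta+p^T\mathbb Z_+^F$ and large $R$, we have $Z(\eta,R)\gtrsim R^{r(F)}$.*

(iii) *For large $R$, we have $Z(\eta,R)\gtrsim R^{r_\infty(F)}$ on a set of values $\eta=O(R)$ of positive Lebesgue measure.*

**Proof:** (i) If $p_j\ne0$, the other coordinates leave $O(1)$ choices for $z_j$. If $F$ is not mixed and $\eta$ is bounded, all coordinates with nonzero cost are bounded.

(ii) Take $z^o\in\mathbb Z^F_+$ and $\delta>0$ with $\eta-p^Tz^o+[0,\delta)\subseteq\Theta$. If $F$ is not mixed, vary the coordinates of $z^o$ that have zero cost.

Let $F$ be mixed. The group $G:=p^T\mathbb Z^F$ is discrete or dense. In either case there is a finite set $Y\subset\mathbb Z^F$ such that every $g\in G$ with $|g|\le\|p\|_1$ satisfies $g+p^Ty\in(-\delta,0]$ for some $y\in Y$. In the discrete case there are only finitely many such $g$, and in the dense case we use compactness.

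By rounding and then adding some $y\in Y$, we see that every $w\in\mathbb R^F$ with $p^Tw=0$ is within bounded distance of some $z\in\mathbb Z^F$ with $p^Tz\in(-\delta,0]$. This hyperplane contains a strictly positive vector. So there are $\gtrsim R^{|F|-1}$ such vectors $z\ge0$ with $\|z\|\le R/2$. For large $R$, each $z^o+z$ is counted by $Z(\eta,R)$.

(iii) If $p_F=0$, take any $\eta\in\Theta$. Otherwise, use that $\int Z(\eta,R)\,d\eta\gtrsim R^{|F|}$, while the integrand vanishes unless $\eta=O(R)$. □

**Proposition 3.6** *The corner counts have the following growth.*

(i) *$n(\eta,R)=O(R^{d_\infty})$ uniformly in $\eta$, and $n(\eta,R)=O(R^{d(\eta)})$ uniformly for bounded $\eta$.*

(ii) *For fixed $\eta$ with $d(\eta)\ge1$ and large $R$, we have $n(\eta,R)\gtrsim R^{d(\eta)}$.*

(iii) *If $d_\infty\ge1$ and $R$ is large, then $n(\eta,R)\gtrsim R^{d_\infty}$ on a set of values $\eta=O(R)$ of positive measure.*

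**Proof:** The open boxes $Az+U_{B,F}$, for $F\subseteq B$ and $z\in\mathbb Z_+^F$, cover the closure of $K_B$ with bounded multiplicity. By (5),
$$S_{B,\eta}\cap(Az+U_{B,F})=Az+(S_{B,\eta-p^Tz}\cap U_{B,F}).$$
So such a box contains a corner exactly when $\eta-p^Tz\in\Theta_{B,F}$. It contains $O(1)$ corners, since $S_{B,\tau}\cap U_{B,F}$ is described by a number of halfspaces independent of $\tau$.

The sets $F=\emptyset$ contribute $O(1)$. It remains to check the hypotheses of Lemma 3.5 for $\Theta_{B,F}$ with $F\ne\emptyset$.

For large $|\tau|$, the set $S_{B,\tau}\cap U_{B,F}$ is empty or equals $K_B\cap U_{B,F}$. It then has no corner in $U_{B,F}$, because $0\notin U_{B,F}$. Thus $\Theta_{B,F}$ is bounded.

Let $v\in U_{B,F}$ be a corner of $S_{B,\tau}$. Choose $\delta$ and $t$ as in Lemma 3.2, with the ball of radius $2\rho\delta$ about $v$ inside $U_{B,F}$. The nonzero number $D_\delta1_{S_{B,\tau}}(t)$ depends on finitely many tests of the form $\Phi(t')\le\tau$. None of them changes when $\tau$ increases slightly. By Lemma 3.2, a corner remains in $U_{B,F}$. Thus $\Theta_{B,F}$ is right-open. □

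Consider the hyperplanes in $\mathbb R^{s+1}$ that come from (2), translated as in (6), together with those bounding the sets $K_B\times\mathbb R$. Let $\Xi$ be the set of last coordinates of points lying on $s+1$ of them with independent normals. The set $\Xi$ is countable. For rational $p$, it lies in $M^{-1}\mathbb Z$ for some integer $M$.

**Lemma 3.7** *If $\eta\notin\Xi$, then every corner of $S_{B,\eta}$ is solid.*

**Proof:** Put $\hat S:=E\cap(K_B\times\mathbb R)$ and $\hat\gamma:=(\gamma,\gamma_o)$. The set $E$ is closed and $E+\mathcal C=E$. With the definition of $K_B$, this gives
$$1_{\hat S}=\lim_{\delta\downarrow0}1_{\hat S}(\cdot+\delta\hat\gamma).$$

Let $v$ be a corner of $S_{B,\eta}$, with germ $f$. Consider the normals of the above hyperplanes through $(v,\eta)$. Their first $s$ components span $\mathbb R^s$, since $v$ is a corner. They do not span $\mathbb R^{s+1}$, since $\eta\notin\Xi$. So they are all orthogonal to a vector $(b,1)$, and the germ of $1_{\hat S}$ at $(v,\eta)$ is $(t,\tau)\mapsto f(t-\tau b)$. Consequently
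$$f=\lim_{\delta\downarrow0}f(\cdot+\delta\gamma'),\qquad\gamma':=\gamma-\gamma_ob. \tag{8}$$
None of the hyperplanes through $(v,\eta)$ is parallel to $\hat\gamma$, hence none is parallel to $(\gamma',0)$. So (8) survives small perturbations of $\gamma'$.

Suppose $f=\ell$ almost everywhere, for a combination $\ell$ of cylinders. Then $f=\ell$ off finitely many hyperplanes. Perturb $\gamma'$ so that it is parallel to none of them. By (8), $f=\lim_{\delta\downarrow0}\ell(\cdot+\delta\gamma')$ everywhere. This limit is a combination of cylinders, a contradiction. □

## 4 Stability

Bounding an integration error through a signed decomposition into test sets is the principle behind general Koksma–Hlawka inequalities, cf. [7]. The corner counts give decompositions of the right size.

**Lemma 4.1** *Let $P$ be a polyhedron given by $O(1)$ halfspaces and contained in a ball of radius $R$. Then $1_{S_\eta\cap P}$ is a combination of $O(R^{d_\infty})$ polyhedra, each given by $O(1)$ halfspaces, uniformly in $\eta$. If the ball is centered at the origin, then $O(R^{d(\eta)})$ polyhedra suffice, uniformly for bounded $\eta$.*

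**Proof:** Splitting $P$ along the facet hyperplanes of the cones, we may assume $\emptyset\neq P\subseteq K_B$.

Suppose first that the ball is centered at the origin. In Lemma 3.1 choose $\xi$ positive on $A\mathbb R_+^B\setminus\{0\}$. Apply the lemma to the intersection of $S_{B,\eta}$ with a sufficiently large bounded $N$-polyhedron. Then $\ell=0$, and all corners lie in $A\mathbb R_+^B$.

A term $g_v(\cdot-v)$ vanishes on $P$ unless $\xi^Tv\le\|\xi\|R$, which forces $\|v\|=O(R)$. The corners satisfying this bound are corners of $S_{B,\eta}$. Multiply (4) by $1_P$, and use Lemma 3.1(iii) and Proposition 3.6(i).

For an arbitrary ball, define $z\in\mathbb Z_+^B$ by
$$z_j:=\max\Big\{0,\ \Big\lfloor\inf_{t\in P}(A_B^{-1}t)_j\Big\rfloor-\kappa\Big\}.$$
Then $P-Az$ lies in $K_B$, within distance $O(R)$ of the origin. By (5),
$$S_\eta\cap P=Az+\big(S_{\eta-p^Tz}\cap(P-Az)\big),$$
and the first case applies. □

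For the first-stage set $X$ we distinguish two cases:
$$d:=\max_{x\in X}d(\eta(x))\ \text{ if $X$ is nonempty and bounded},\qquad d:=d_\infty\ \text{ if }X=\mathbb R^m. \tag{9}$$

**Proposition 4.2** *Assume (1), let $W,W'$ be rational, and let $X,d$ be as in (9). There is a constant $L_o$ such that*
$$|Q(x,\mu)-Q(x,\nu)|\le L_oR^d\,\alpha_o(\mu,\nu)+\mu(\{h:\|h\|>R\}) \tag{10}$$
*for all $x\in X$, all $R\ge1$, and all probability measures $\mu,\nu$. In particular, for $\mu\in\Delta_{a,C}$ and arbitrary $\nu$,*
$$|Q(x,\mu)-Q(x,\nu)|\le(L_o+C)\,\alpha_o(\mu,\nu)^{a/(a+d)}. \tag{11}$$
*If $d=0$, the left-hand side is at most $L_o\alpha_o(\mu,\nu)$ for all $\mu,\nu$.*

**Proof:** Let $Y:=\operatorname{span}N_o$. By (2) and (6), $S_\eta$ is invariant under translations from $Y^\perp$. If $Y=\{0\}$, there is nothing to prove. Otherwise put
$$P_R:=\{h:u^Th\le R\ \ \forall u\in N_o\},\qquad G:=(Tx+S_{\eta(x)})\cap P_R.$$
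The polyhedron $P_R$ contains the ball of radius $R$, and $P_R\cap Y$ lies within distance $O(R)$ of the origin.

Apply Lemma 4.1 to $(P_R\cap Y)-Tx$, translate back, and restrict to $Y$. It follows that $G\cap Y$, as a subset of the space $Y$, has $O(R^d)$ corners. Its indicator is an $N_o$-function on $Y$ with bounded support. Lemma 3.1, applied in $Y$ with the normals $N_o$, writes it as a combination of $O(R^d)$ $N_o$-polyhedra with bounded coefficients.

Composing with the orthogonal projection onto $Y$ gives such a representation of $1_G$. Hence
$$|\mu(G)-\nu(G)|=O(R^d)\,\alpha_o(\mu,\nu).$$
The part of $Tx+S_{\eta(x)}$ outside $P_R$ contributes at most
$$\max\{\mu(P_R^c),\nu(P_R^c)\}\le\mu(\{\|h\|>R\})+\alpha_o(\mu,\nu).$$
This proves (10). For (11), use Markov's inequality and $R=\alpha_o(\mu,\nu)^{-1/(a+d)}$. If $d=0$ or $\alpha_o(\mu,\nu)=0$, let $R\to\infty$. □

For a discrepancy $\alpha$, define the modulus of continuity
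$$\omega_\alpha(\varepsilon):=\sup\{|Q(x,\mu)-Q(x,\nu)|:\ x\in X,\ \mu,\nu\in\Delta_{a,C},\ \alpha(\mu,\nu)\le\varepsilon\}.$$

**Proposition 4.3** *In the setting of Proposition 4.2, let $d\ge1$. If $X=\mathbb R^m$, assume $c\ne0$.*

(i) *Let $\alpha=\alpha_{N'}$ for any finite $N'\supseteq N_o$. There are $c_1,c_2>0$ such that, for all small $\varepsilon>0$,*
$$c_1\,\varepsilon^{a/(a+d)}\le\omega_\alpha(\varepsilon)\le c_2\,\varepsilon^{a/(a+d)}. \tag{12}$$

(ii) *The same holds for $\alpha=\alpha_{\rm conv}$ if $X=\mathbb R^m$, or if $X$ is bounded and the maximum in (9) is attained at some $x$ with $\eta(x)\notin\Xi$.*

**Proof:** The upper bounds follow from (11). For the lower bounds, put $R:=\varepsilon^{-1/(a+d)}$. In case (i), enlarge $N$ to contain $\pm N'$; this does not affect the corners.

By Proposition 3.6, for large $R$ there are $x\in X$ with $\|x\|=O(R)$, a basis $B$, and $n$ corners of $S_{B,\eta(x)}$ of norm at most $R$, where $n$ is of exact order $R^d$. For bounded $X$, take a fixed maximizer in (9). For $X=\mathbb R^m$, take $\eta\notin\Xi$ from Proposition 3.6(iii), and put $x=(\varphi_o-\eta)c/\|c\|^2$. In case (ii) we can thus arrange $\eta(x)\notin\Xi$, so the corners are solid by Lemma 3.7.

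Let $\sigma$ be the measure from Lemma 3.3. Restrict it to $K_B$, translate it by $Tx$, and subtract a point mass of size $\sigma(K_B)=O(1)$ at the origin. The resulting measure $\sigma'$ has total mass zero, total variation $O(R^d)$, and support within distance $O(R)$ of the origin.

The $N$-polyhedra, and likewise the convex sets, are stable under translation and under intersection with $K_B$. Therefore
$$|\sigma'(P)|=O(1)\ \text{ for all test sets $P$ of }\alpha,\qquad\sigma'(Tx+S_{\eta(x)})\ge n-O(1)\gtrsim R^d.$$

Put $\theta:=\theta_oR^{-(a+d)}$. Multiply the positive and the negative part of $\sigma'$ by $\theta$, and complete them to probability measures $\mu,\nu$ by equal masses at the origin. For a sufficiently small $\theta_o>0$, independent of $R$, this is possible and gives $\mu,\nu\in\Delta_{a,C}$ and $\alpha(\mu,\nu)\le\varepsilon$. Finally,
$$|Q(x,\mu)-Q(x,\nu)|\gtrsim\theta R^d=\theta_o\,\varepsilon^{a/(a+d)}.\qquad\square$$

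**Remark 4.4** Taking $\theta=\theta_oR^{-d}$ in this proof gives pairs of measures whose discrepancy tends to zero while their excess probabilities stay apart. So on a bounded set $X$, and without moment bounds, the dependence on the measure is either Lipschitz ($d=0$) or not uniformly continuous ($d\ge1$). For $d=0$, moving mass between two points shows that the exponent $1$ is best possible, unless $Q(x,\cdot)$ is constant for every $x\in X$. The two propositions also show that the integers in (7) do not depend on the choice of $\kappa$ and $\gamma$.

For a bounded set $V\subset\mathbb R^m$ and an arbitrary feasible set $X$ meeting $\operatorname{cl}V$, let
$$\varphi_V(\mu):=\inf\{Q(x,\mu):x\in X\cap\operatorname{cl}V\}.$$
We obtain the following strengthening of [14, Proposition 3.16(iv)].

**Corollary 4.5** *Assume (1), let $W,W'$ be rational, and put $d:=\max\{d(\eta(x)):x\in X\cap\operatorname{cl}V\}$. There is a constant $L_o$ such that, for $\mu\in\Delta_{a,C}$ and arbitrary $\nu$,*
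$$|\varphi_V(\mu)-\varphi_V(\nu)|\le(L_o+C)\,\alpha_o(\mu,\nu)^{a/(a+d)}.$$
*If $d=0$, then $\varphi_V$ is Lipschitz with respect to $\alpha_o$ on the set of all probability measures.*

**Proof:** Two infima differ by at most the uniform distance of the objectives. Apply Proposition 4.2 to $X\cap\operatorname{cl}V$. □

By Proposition 4.3, this exponent is attained when $d\geq1$ and $X\cap\operatorname{cl}V$ is a single point. We do not claim exactness for the optimal value over every feasible set.

## 5 Evaluation of the Exponents and Examples

Call a subset $F$ of a dual feasible basis *admissible* if either $F\subseteq I$, or $F\cap J=\{j\}$ with $p_j\ne0$. Let $r^*$ and $r_\infty^*$ be the maxima of $r(F)$ and $r_\infty(F)$ over the admissible sets.

Call the second stage *nondegenerate* if, for every dual feasible basis, all nonbasic entries of $p-A^Tu_B$ are positive. Let $k$ be the largest number of integer columns in a dual feasible basis. Let $k_\pm$ be the same maximum over the mixed dual feasible bases, with $k_\pm:=0$ if there are none.

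**Proposition 5.1** *Assume (1) and let $W,W'$ be rational.*

(i) *We have $d(\eta)\le r^*$ for all $\eta$, and $d_\infty\le r_\infty^*\le\operatorname{rank}W$. Moreover, $d_\infty\le s-1$ unless some dual feasible basis consists of integer columns of zero cost.*

(ii) *If the second stage is nondegenerate, then $d(0)=r^*$ and $d_\infty=r^*_\infty$.*

(iii) *If, in addition, the entries of $p$ are nonzero and have pairwise irrational ratios, then*
$$d(\eta)=\min\{k_\pm,s-1\}\ \text{ for all }\eta,\qquad d_\infty=\min\{k,s-1\}.$$

*The hypotheses of (ii) and (iii) hold for Lebesgue almost all $p$ satisfying (1).*

**Proof:** (i) If $F\subseteq B$ is not admissible, there is a nonzero $w\in\mathbb R^{F\cap J}$ with $p^Tw=0$. By (5), all germs of $S_{B,\tau}$ in $U_{B,F}$ are invariant along $Aw$. Hence $\Theta_{B,F}=\emptyset$. For admissible $F$ we have $r_\infty(F)\le|F\cap I|\le\operatorname{rank}W$. Also, $r_\infty(F)=s$ requires $|F|=s$ and $p_F=0$, and then $F\subseteq I$.

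(ii) By Lemma 4.1, the number of corners of $S_\eta$ of norm at most $R$ is $O(R^{d(\eta)})$ for fixed $\eta$, and $O(R^{d_\infty})$ uniformly in $\eta$. It therefore suffices to exhibit enough corners of $S_\eta$.

Let $F\subseteq B$ be admissible and nonempty, and let $w\in\mathbb R_+^F$ have integral $w_I$. For $z\ge0$,
$$(p-A^Tu_B)^Tz=p^T(z-w)-u_B^TA(z-w).$$
By nondegeneracy, this bounds the nonbasic components of $z$. Solving for the basic components gives
$$\|z-w\|\le c_3\big(\|Az-Aw\|+\max\{0,p^T(z-w)\}\big), \tag{13}$$
with $c_3$ independent of $w$. Hence there is $\rho_o>0$, independent of $w$, with the following property. If $|\eta-p^Tw|<\rho_o$, then $S_\eta$ coincides, on the open ball of radius $\rho_o$ about $Aw$, with the closed polyhedron
$$G:=\{Az:\ z\ge0,\ z_I=w_I,\ p^Tz\le\eta\}.$$

*Case $F\subseteq I$.* Here $G=Aw+G_\tau$, where $\tau=\eta-p^Tw$ and $G_\tau:=\{t:(t,\tau)\in\mathcal C\}$. By (13) with $w=0$, the cone $G_0$ is pointed. For $\tau>0$, it is the recession cone of $G_\tau=\tau G_1$. So for $\tau\geq0$, the polyhedron $G_\tau$ has a vertex of norm $O(\tau)$.

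Thus there is $\tau_o>0$ such that $S_\eta$ has a corner within distance $\rho_o$ of $Aw$ whenever $\eta-p^Tw\in[0,\tau_o)$. For small $\rho_o$, different $w$ give different corners. Lemma 3.5 yields $d_\infty\ge r_\infty(F)$, and
$$d(\eta)\ge r(F)\qquad\text{for all }\eta\in[0,\tau_o)+p^T\mathbb Z_+^F. \tag{14}$$
This includes $\eta=0$.

*Case $F\cap J=\{j\}$.* For $\eta=p^Tw$, the point $Aw$ is a vertex of $G$. Indeed, suppose it is the midpoint of $Az^1$ and $Az^2$, with $z^1,z^2$ as in the definition of $G$. Then (13) gives $z^1+z^2=2w$. So the $z^i$ differ from $w$ at most in component $j$, and both have cost $\eta$. As $p_j\ne0$, they equal $w$.

Consequently, each $y\in\mathbb Z_+^{F\setminus\{j\}}$ with $(\eta-p^Ty)/p_j\ge0$ gives its own corner of $S_\eta$, of norm $O(\|y\|+|\eta|)$. For a suitable $\eta=O(R)$, all $y$ with $\|y\|\le R$ qualify. Hence $d_\infty\ge|F|-1=r_\infty(F)$.

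If $F$ is mixed, then for each fixed $\eta$ a positive proportion of these $y$ qualifies as $R\to\infty$. Hence $d(\eta)\ge r(F)$ for all $\eta$. If $F$ is not mixed, then $r(F)=r(F\setminus\{j\})$, which is zero or covered by the first case. This proves (ii).

(iii) Now $r(F)=0$ unless $F$ is mixed. For mixed $F\subseteq I$, the set $p^T\mathbb Z_+^F$ is dense in $\mathbb R$, so (14) holds for all $\eta$. Thus $d(\eta)=r^*$ for all $\eta$.

The largest admissible subsets of $B$ have $\min\{|B\cap I|+1,s\}$ elements. If $B$ is mixed and meets $I$, one of them is mixed. This gives both formulas. Finally, the hypotheses of (ii) and (iii) exclude only countably many hyperplanes of cost vectors. □

**Example 5.2** Consider simple integer recourse with $W=\mathrm{Id}$, $W'=-\mathrm{Id}$, $q>0$ and $q'=0$. Then
$$\Phi(t)=\sum_iq_i\max\{0,\lceil t_i\rceil\}.$$
The second stage is nondegenerate, and the admissible sets are the subsets of $I$. Hence $d(\eta)=0$ for all $\eta$, while $d_\infty=s-1$. On bounded first-stage sets, stability is Lipschitz. For $c\ne0$, the exact exponent on $\mathbb R^m$ is $a/(a+s-1)$. So the two cases in (9) can differ.

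**Example 5.3** Let $W=W'=(\mathrm{Id},-\mathrm{Id})$, $q=0$ and $q'=(1,\dots,1)$. Then
$$\Phi(t)=\sum_i\operatorname{dist}(t_i,\mathbb Z).$$
For $0\le\eta<1/2$, the set $S_\eta$ consists of disjoint polytopes, one at each lattice point. So $d(\eta)=s$, and the exponent in (3) is exact. For $\eta\ge s/2$ we have $S_\eta=\mathbb R^s$ and $d(\eta)=0$. Thus the exponent can depend on the threshold.

This example also shows that exceptional levels are needed in Proposition 4.3(ii). Take $X=\{0\}$ and $\varphi_o=0$, so that the level set is $\mathbb Z^s$. The lattice points of norm at most $R$ lie on at most $R^2+1$ spheres about the origin. An open ball stays convex when the lattice points on its boundary are added. Hence, for $\mu,\nu\in\Delta_{a,C}$,
$$|\mu(\mathbb Z^s)-\nu(\mathbb Z^s)|\le2(R^2+1)\,\alpha_{\rm conv}(\mu,\nu)+CR^{-a}.$$
This gives the exponent $a/(a+2)$ for $\alpha_{\rm conv}$. For $s\ge3$, it exceeds the exact exponent $a/(a+s)$ for every finite set of normals containing $N_o$.

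## References

[1] Akopyan, A.; Bárány, I.; Robins, S.: Algebraic vertices of non-convex polyhedra, *Advances in Mathematics* 308 (2017), 627-644.

[2] Blair, C.E.; Jeroslow, R.G.: The value function of a mixed integer program: I, *Discrete Mathematics* 19 (1977), 121-138.

[3] Cook, W.; Gerards, A.M.H.; Schrijver, A.; Tardos, É.: Sensitivity theorems in integer linear programming, *Mathematical Programming* 34 (1986), 251-264.

[4] Gomory, R.E.: Some polyhedra related to combinatorial problems, *Linear Algebra and its Applications* 2 (1969), 451-558.

[5] Grepstad, S.; Lev, N.: Sets of bounded discrepancy for multi-dimensional irrational rotation, *Geometric and Functional Analysis* 25 (2015), 87-133.

[6] Lawrence, J.: Polytope volume computation, *Mathematics of Computation* 57 (1991), 259-271.

[7] Pausinger, F.; Svane, A.M.: A Koksma-Hlawka inequality for general discrepancy systems, *Journal of Complexity* 31 (2015), 773-797.

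[8] Peyrousset, N.; Tran, B.: Stability of two-stage stochastic programs under problem-dependent costs, arXiv:2603.08087, 2026.

[9] Rachev, S.T.; Römisch, W.: Quantitative stability in stochastic programming: the method of probability metrics, *Mathematics of Operations Research* 27 (2002), 792-818.

[10] Riis, M.; Schultz, R.: Applying the minimum risk criterion in stochastic recourse programs, *Computational Optimization and Applications* 24 (2003), 267-287.

[11] Romeijnders, W.; Schultz, R.; van der Vlerk, M.H.; Klein Haneveld, W.K.: A convex approximation for two-stage mixed-integer recourse models with a uniform error bound, *SIAM Journal on Optimization* 26 (2016), 426-447.

[12] Römisch, W.; Vigerske, S.: Quantitative stability of fully random mixed-integer two-stage stochastic programs, *Optimization Letters* 2 (2008), 377-388.

[13] Schultz, R.: Rates of convergence in stochastic programs with complete integer recourse, *SIAM Journal on Optimization* 6 (1996), 1138-1152.

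[14] Schultz, R.; Tiedemann, S.: Risk aversion via excess probabilities in stochastic programs with mixed-integer recourse, *SIAM Journal on Optimization* 14 (2003), 115-138.

[15] Varchenko, A.N.; Gelfand, I.M.: Heaviside functions of a configuration of hyperplanes, *Functional Analysis and Its Applications* 21 (1987), 255-270.
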